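# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL SCHEME FOR SPLIT VARIATIONAL INCLUSION PROBLEMS IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** Phairatchatniyom, Rehman, Abubakar, Kumam and Martínez-Moreno proved that an inertial scheme converges strongly to the minimum-norm solution of any solvable split variational inclusion problem with maximal monotone mappings in real Hilbert spaces. The scheme uses damping parameters $\beta_n\to0$ with divergent sum, inertial terms of size $o(\beta_n)$, and step sizes in a compact subinterval of $(0,1/\|A\|^2)$. We give a short, self-contained proof, which also covers compact subintervals of $(0,2/\|A\|^2)$. It consists of one recursive inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no division into cases, no lemma of Maingé type, and no variational characterization of the metric projection. The corresponding theorems for split feasibility and split minimization problems follow.

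**MSC:** 47H05, 47H09, 47J22, 47J25

**Keywords:** Split variational inclusion problem, Inertial method, Minimum-norm solution, Quadratic penalty, Strong convergence

---

## 1. Introduction

Consider real Hilbert spaces $H_1$ and $H_2$, maximal monotone mappings $B_1:H_1\to2^{H_1}$ and $B_2:H_2\to2^{H_2}$, and a bounded linear operator $A:H_1\to H_2$ with adjoint $A^*$. The *split variational inclusion problem* of Moudafi [10] reads:

$$\text{Find}\quad x^*\in H_1\quad\text{such that}\quad 0\in B_1(x^*)\quad\text{and}\quad 0\in B_2(Ax^*). \tag{1.1}$$

We write $\Omega$ for its solution set and $J_\lambda^{B}=(I+\lambda B)^{-1}$ for the resolvent of $B$ with parameter $\lambda>0$.

For the first inclusion alone, Alvarez and Attouch [1] studied the weak convergence of the inertial proximal method

$$x_{n+1}=J_{\lambda_n}^{B_1}\big(x_n+\theta_n(x_n-x_{n-1})\big). \tag{1.2}$$

For the full problem, Byrne et al. [5] proposed the iteration

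$$x_{n+1}=J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2. \tag{1.3}$$

Phairatchatniyom et al. [11] combined (1.3) with the damped inertial step of Tan and Cho [13]:

$$\begin{cases} w_n=(1-\beta_n)\big[x_n+\theta_n(x_n-x_{n-1})\big],\\ x_{n+1}=J_\lambda^{B_1}\big(w_n-\gamma_nA^*(I-J_\lambda^{B_2})Aw_n\big).\end{cases} \tag{1.4}$$

Their main result [11, Theorem 3.2] states that, if $\Omega\ne\emptyset$ and the parameters satisfy the conditions recalled in Section 3, then $\{x_n\}$ converges strongly to the element $x^*$ of least norm in $\Omega$.

The scheme (1.4) is of Halpern type [7], with the origin as anchor. Proofs for such schemes aim at a recursion

$$\|x_{n+1}-x^*\|^2\le(1-\beta_n)\|x_n-x^*\|^2+\beta_nt_n, \tag{1.5}$$

which gives convergence once $\limsup_{n\to\infty}t_n\le0$; see Xu [16]. The difficulty lies in controlling $t_n$, and there are three established ways to handle it.

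The proof in [11] first bounds the iterates. It then argues twice, according to whether $\|x_n-x^*\|$ is eventually decreasing, and uses Maingé's lemma [9] in the second case.

A second approach moves this analysis into a stronger lemma on real sequences, such as those of Saejung and Yotkaew [12] and He and Yang [8]. Tan et al. [14] treat an inertial scheme in this way. Recently, Barros et al. [3, Lemma 3.1] used a related lemma, proved by examining upcrossings, for Halpern iterations in Euclidean spaces.

The third approach is the simplest known to us and the closest to this paper. It avoids cases by including in $t_n$ the negative of the squared residual divided by $\beta_n$. We attribute this device, from memory, to Wang et al. [15] and Xu [17]. In its usual form it still begins with a separate proof of boundedness, and it ends with the variational inequality for the metric projection. This suggests the following question:

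> Can the convergence of (1.4) be obtained from a single inequality of the form (1.5), with no prior information on the iterates?

We show that it can. We use the device just described, but we expand $\|w_n-x^*\|^2$ by the identity for convex combinations and keep its negative term. Apart from a vanishing shift caused by inertia, the coefficient becomes

$$t_n=\|x^*\|^2-\Big(\|w_n\|^2+\frac{\text{squared residual}}{\beta_n}\Big).$$

The bracket is a quadratic penalty function for the problem of minimizing the squared norm over $\Omega$. If its lower limit were less than $\|x^*\|^2$, a weak cluster point would be a solution of smaller norm than $x^*$. The contribution of this paper is the resulting proof. The algorithm and its convergence theorem are due to [11].

Section 2 contains the background and two elementary lemmas with their proofs. Section 3 proves the theorem and compares the argument with the earlier ones. Section 4 treats split feasibility and split minimization problems, and Section 5 concludes.

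## 2. Preliminaries

Throughout this section $H$ is a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use the following textbook facts; see [4].

(1) For $x,u,p\in H$ and $\beta\in[0,1]$,

$$\|(1-\beta)x+\beta u-p\|^2=(1-\beta)\|x-p\|^2+\beta\|u-p\|^2-\beta(1-\beta)\|x-u\|^2. \tag{2.1}$$

(2) A sequence in a closed ball has a subsequence converging weakly to a point of that ball. Weakly convergent sequences are bounded, and bounded linear operators preserve weak convergence.

(3) A nonempty closed convex set $C\subset H$ contains a unique point $P_C(x)$ nearest to a given $x\in H$. In particular, $P_C(0)$ is its element of least norm.

**Definition 2.1.** A mapping $B:H\to2^H$ with graph $G(B)=\{(y,v):v\in By\}$ is:

(1) *monotone* if $\langle v-v',y-y'\rangle\ge0$ for all $(y,v),(y',v')\in G(B)$;

(2) *maximal monotone* if, in addition, no pair can be added to $G(B)$ without destroying monotonicity.

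For a maximal monotone $B$, this definition gives

$$0\in Bz\iff\langle v,y-z\rangle\ge0\quad\text{for all }(y,v)\in G(B). \tag{2.2}$$

Hence $B^{-1}(0)$ is closed and convex, and so is $\Omega=B_1^{-1}(0)\cap A^{-1}(B_2^{-1}(0))$. By Minty's theorem (see [4]), $J_\lambda^B$ is single-valued and defined on all of $H$ for every $\lambda>0$. By its definition,

$$x-J_\lambda^Bx\in\lambda B(J_\lambda^Bx)\quad\text{for all }x\in H. \tag{2.3}$$

The next two lemmas are well known. The second is a special case of [16, Lemma 2.5].

**Lemma 2.2.** *Let $B:H\to2^H$ be maximal monotone and $\lambda>0$. If $a_n\in\lambda Bz_n$, $a_n\to0$ and $z_n\rightharpoonup z$, then $0\in Bz$.*

*Proof.* For $(y,v)\in G(B)$, pass to the limit in $\langle\lambda v-a_n,y-z_n\rangle\ge0$, and apply (2.2). ∎

**Lemma 2.3.** *Let $s_n\ge0$, $\beta_n\in(0,1)$ and $t_n\in\mathbb R$ satisfy $s_{n+1}\le(1-\beta_n)s_n+\beta_nt_n$ for all $n\ge1$. If $\sum_{n=1}^\infty\beta_n=\infty$ and $\limsup_{n\to\infty}t_n\le0$, the value $-\infty$ being allowed, then $s_n\to0$.*

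*Proof.* Given $\eta>0$, choose $N$ with $t_n\le\eta$ for all $n\ge N$. For these $n$,

$$s_{n+1}-\eta\le(1-\beta_n)(s_n-\eta)\le\dots\le(s_N-\eta)\prod_{k=N}^n(1-\beta_k).$$

The product tends to $0$ because $1-\beta_k\le e^{-\beta_k}$. Thus $\limsup_{n\to\infty}s_n\le\eta$ for every $\eta>0$. ∎

## 3. Main Results

We first state the method of [11] with its parameter conditions.

---

**Algorithm 1** The inertial scheme of [11] for (1.1)

**Initialization:** Put $L=\|A\|^2$. Take $x_0,x_1\in H_1$, $\lambda>0$, $\theta\ge0$, and $\{\gamma_n\}\subset[\gamma_*,\gamma^*]$ with $\gamma_*>0$ and $\gamma^*L<2$. Take $\{\beta_n\}\subset(0,1)$ and $\{\epsilon_n\}\subset(0,\infty)$ with

$$\lim_{n\to\infty}\beta_n=0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad\lim_{n\to\infty}\frac{\epsilon_n}{\beta_n}=0. \tag{3.1}$$

**Iterative Steps:** For $n=1,2,\dots$, do the following.

**Step 1:** Set $w_n=(1-\beta_n)\big[x_n+\theta_n(x_n-x_{n-1})\big]$, where

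$$\theta_n=\begin{cases}\min\Big\{\theta,\dfrac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}&\text{if }x_n\ne x_{n-1},\\ \theta&\text{otherwise.}\end{cases} \tag{3.2}$$

**Step 2:** Set $x_{n+1}=J_\lambda^{B_1}\big(w_n-\gamma_nA^*(I-J_\lambda^{B_2})Aw_n\big)$.

---

**Remark 3.1.** Algorithm 1 admits every choice of parameters allowed in [11].

(1) The step size condition there is printed as $[\gamma_*,\gamma^*]\subset\frac1L$. As the proof in [11] shows, it means $[\gamma_*,\gamma^*]\subset(0,\frac1L)$. We allow the larger interval $(0,\frac2L)$, familiar from (1.3).

(2) The restriction $\theta_n<1$ of [11] is not needed. We use (3.2) only through $0\le\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Theorem 3.2.** *Suppose that $H_1,H_2$ are real Hilbert spaces, $B_i:H_i\to2^{H_i}$ $(i=1,2)$ are maximal monotone, $A:H_1\to H_2$ is bounded and linear, and the solution set $\Omega$ of (1.1) is nonempty. Then every sequence $\{x_n\}$ produced by Algorithm 1 converges strongly to $x^*=P_\Omega(0)$.*

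*Proof.* Put $u_n:=(1-\beta_n)\frac{\theta_n}{\beta_n}(x_n-x_{n-1})$. By Step 1 and (3.1),

$$w_n=(1-\beta_n)x_n+\beta_nu_n\qquad\text{and}\qquad\|u_n\|\le\epsilon_n/\beta_n\to0. \tag{3.3}$$

Define the residuals $b_n:=(I-J_\lambda^{B_2})Aw_n$ and $a_n:=w_n-\gamma_nA^*b_n-x_{n+1}$. By Step 2 and (2.3),

$$a_n\in\lambda B_1(x_{n+1})\qquad\text{and}\qquad b_n\in\lambda B_2(Aw_n-b_n). \tag{3.4}$$

Since $x^*\in\Omega$, monotonicity gives $\langle a_n,x_{n+1}-x^*\rangle\ge0$ and $\langle A^*b_n,w_n-x^*\rangle\ge\|b_n\|^2$. Also $\|A^*b_n\|^2\le L\|b_n\|^2$. Hence, with $\kappa:=\gamma_*(2-\gamma^*L)>0$,

$$\begin{aligned}\|x_{n+1}-x^*\|^2+\|a_n\|^2&\le\|x_{n+1}-x^*+a_n\|^2=\|w_n-x^*-\gamma_nA^*b_n\|^2\\&\le\|w_n-x^*\|^2-\gamma_n(2-\gamma_nL)\|b_n\|^2\\&\le\|w_n-x^*\|^2-\kappa\|b_n\|^2.\end{aligned} \tag{3.5}$$

Expand $\|w_n-x^*\|^2$ by (2.1) and (3.3), and use $(1-\beta_n)\|x_n-u_n\|^2\ge(1-\beta_n)^2\|x_n-u_n\|^2=\|w_n-u_n\|^2$. Then (3.5) yields

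$$\|x_{n+1}-x^*\|^2\le(1-\beta_n)\|x_n-x^*\|^2+\beta_n\big(\|u_n-x^*\|^2-c_n\big), \tag{3.6}$$

where

$$c_n:=\|w_n-u_n\|^2+\frac{\|a_n\|^2+\kappa\|b_n\|^2}{\beta_n}.$$

Since $u_n\to0$, Lemma 2.3 reduces the theorem to the inequality $\liminf_{n\to\infty}c_n\ge\|x^*\|^2$.

Suppose that it fails, so that $c_n\le c<\|x^*\|^2$ along a subsequence, for some constant $c$. Along this subsequence,

$$\|w_n-u_n\|^2\le c\qquad\text{and}\qquad\|a_n\|^2+\kappa\|b_n\|^2\le c\beta_n\to0.$$

Along a further subsequence, $w_n-u_n\rightharpoonup z$ with $\|z\|^2\le c$. Since $u_n$, $a_n$ and $b_n$ tend to $0$ along these indices, we have there

$$x_{n+1}=w_n-\gamma_nA^*b_n-a_n\rightharpoonup z\qquad\text{and}\qquad Aw_n-b_n\rightharpoonup Az.$$

By (3.4) and Lemma 2.2, $z\in\Omega$. But $\|z\|<\|x^*\|$, whereas $x^*$ has the least norm in $\Omega$. This contradiction proves the theorem. ∎

**Remark 3.3.** We indicate what is borrowed and where the proof saves work.

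(1) Absorbing a perturbation of size $o(\beta_n)$ into a moving anchor, as in (3.3), is a known idea; see Aoyama [2, Lemma 4.3]. The estimate (3.5) is the standard one for the iteration (1.3). The division of the residuals by $\beta_n$ was credited in Section 1. The last paragraph of the proof is the classical compactness argument for penalty methods and Tikhonov regularization, applied here to the iterates in place of exact minimizers.

(2) Write $r_n=\|a_n\|^2+\kappa\|b_n\|^2$. The customary estimate of $\|w_n-x^*\|^2$ uses $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. With it, the third approach of Section 1 leads to (1.5) with the coefficient

$$\tilde t_n=2\langle u_n-x^*,w_n-x^*\rangle-r_n/\beta_n.$$

A lower bound on this expression does not by itself bound $w_n$ or $r_n$. One therefore derives a second recursion and proves boundedness by induction. One then passes to a weak limit $z\in\Omega$ and invokes the projection inequality $\langle-x^*,z-x^*\rangle\le0$.

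The coefficient in (3.6) equals $\tilde t_n-\|w_n-x^*\|^2$. The extra term completes a square, so that $c_n$ is a sum of nonnegative terms. The single bound $c_n\le c$ then supplies a bounded subsequence, vanishing residuals and the contradiction. The second recursion, the induction and the projection inequality are all removed.

(3) Compared with [11], the proof also dispenses with the two cases, Maingé's lemma, and the preliminary limits $\|w_n-x_n\|\to0$ and $\|x_{n+1}-x_n\|\to0$. None of this work is moved into a lemma, since Lemma 2.3 is the only result on real sequences that is used.

## 4. Applications

The two applications in [11] follow from Theorem 3.2. We use the following standard facts [4]. If $f:H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, then its subdifferential $\partial f$ is maximal monotone and $(\partial f)^{-1}(0)=\arg\min f$. If $C$ is nonempty, closed and convex, then its indicator function $i_C$, equal to $0$ on $C$ and to $\infty$ elsewhere, is such a function, and $J_\lambda^{\partial i_C}=P_C$.

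In both subsections, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. The starting points, the parameters and $w_n$ are as in Algorithm 1.

### 4.1. Split Feasibility Problem

Given sets $C\subset H_1$ and $Q\subset H_2$, the problem of Censor and Elfving [6] asks for a point of

$$\Theta:=\{x\in C:Ax\in Q\}. \tag{4.1}$$

**Theorem 4.1.** *If $C$ and $Q$ are closed and convex and $\Theta\ne\emptyset$, then the iteration*

$$x_{n+1}=P_C\big(w_n-\gamma_nA^*(I-P_Q)Aw_n\big)$$

*converges strongly to $P_\Theta(0)$.*

*Proof.* Apply Theorem 3.2 with $B_1=\partial i_C$ and $B_2=\partial i_Q$, for which $\Omega=\Theta$. ∎

### 4.2. Split Minimization Problem

Given $f:H_1\to(-\infty,\infty]$ and $g:H_2\to(-\infty,\infty]$, this problem asks for a point of

$$\Gamma:=\{x\in\arg\min f:Ax\in\arg\min g\}. \tag{4.2}$$

**Theorem 4.2.** *If $f$ and $g$ are proper, lower semicontinuous and convex and $\Gamma\ne\emptyset$, then the iteration*

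$$x_{n+1}=J_\lambda^{\partial f}\big(w_n-\gamma_nA^*(I-J_\lambda^{\partial g})Aw_n\big)$$

*converges strongly to $P_\Gamma(0)$.*

*Proof.* Apply Theorem 3.2 with $B_1=\partial f$ and $B_2=\partial g$, for which $\Omega=\Gamma$. ∎

## 5. Conclusion

We have reproved the strong convergence theorem of [11] under its original hypotheses, with the step size bound relaxed from $\gamma^*\|A\|^2<1$ to $\gamma^*\|A\|^2<2$. Keeping the negative term of (2.1) puts a quadratic penalty function into the basic recursion. Convergence then follows from the fact that no solution has smaller norm than $P_\Omega(0)$. Since the iteration itself is unchanged, we refer to [11, Section 5] for numerical experiments.
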